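# Random Walks Need Not Mix: Decentralized Learning with Randomly Placed Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

We study federated learning by a random walk when clients are assigned to the nodes of the communication graph at random. Known guarantees lose a factor of the mixing time against centralized sampling. We prove that, for smooth convex losses, plain SGD instead loses at most the hitting time *divided by the number of clients*, up to logarithms. On many graphs with polynomial mixing time, the loss is a constant. The result is dimension-free, holds for every number of steps, and covers any visiting order that is independent of the placement. In particular, shuffling the data once nearly matches the $1/\sqrt T$ rate of independent sampling after any number of epochs. We give lower bounds that match the heterogeneity term, and we show that convexity is necessary: on non-convex losses, SGD can learn the placement and suffer the full mixing time again.

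## 1 Introduction

A server in federated learning (FL) can sample clients independently. Without a server, the model can be passed along a random walk, but consecutive clients are then correlated. Triastcyn, Reisser and Louizos [1] found that this costs little. In their experiments, a walk on a sparse small-world graph was about as good as one on the complete graph, while a ring lagged behind.

Existing theory measures the cost by the mixing time $t_{\rm mix}$. The convex rate after $T$ steps is $\sqrt{t_{\rm mix}/T}$, and this is optimal when the data are aligned with the bottlenecks of the graph. The graphs in [1], however, are generated without reference to the data. We therefore ask what a random walk costs when the losses are arbitrary but their placement is random.

The difficulty is that the placement is drawn only once. Once clients are revisited, the iterate depends on the same randomness that should make its gradients unbiased. We make the following contributions:

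- we prove that, for smooth convex losses on $n$ clients, the mixing time can be replaced by the expected number of excess visits to a node. This is at most $\max\{1,t_{\rm hit}/n\}$, where $t_{\rm hit}$ is the hitting time. At most a factor $\log^2 n$ is lost;
- we prove this for arbitrary schedules, including non-reversible walks, local steps and fixed cycles;
- we show that the heterogeneity term is tight on vertex-transitive graphs, up to a logarithm. Until a constant fraction of the clients has been seen, no other method can improve it;
- we construct non-convex losses for which random placement on a ring gives no benefit.

## 2 Related Work

Finite-time bounds for Markov chain SGD scale with the mixing time or the inverse spectral gap [2–6]. Lower bounds confirm this dependence for worst-case data [2, 6, 7]. The bounds of [1] contain the inverse spectral gap and a non-vanishing variance term. Hitting times appear in [5, 8] for methods that store information for each client, but they are not divided by $n$. The effect of the sampling process in the limit $T\to\infty$ is studied in [9]. For gossip, [10, 11] replace the spectral gap by averages over the spectrum in the effect of independent gradient noise. Our noise is frozen, as for a random walk in random scenery [12].

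Shuffling is the closest setting. For smooth convex losses, the shuffle-once bound of [13] uses steps of size $O(1/(Ln))$, so it reaches the rate $1/\sqrt T$ only after about $n$ epochs. The coupling of [14] permits larger steps, but needs a fresh permutation in every epoch. We know of no earlier dimension-free result that gives shuffle-once this rate between one and $n$ epochs. For non-smooth losses, sampling without replacement is provably slower [15].

We borrow several tools. Exchanging two clients is a stability argument [14, 16, 17]. Measuring noise at the optimum follows [5, 13], and using an earlier iterate as the comparator follows [18]. Our sum over time scales is modeled on the Maxwell–Woodroofe condition [19, 20], and we use the classical martingale correction of [21]. Ordinary stability bounds grow with the number of visits to a client, and so they stall at error $1/\sqrt n$. Passing that barrier is the main work of the proof.

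## 3 Decentralized Learning with Randomly Placed Clients

There are $n\ge2$ clients with fixed losses $f_i(w)=\mathbb E_\omega f_i(w,\omega)$ on $\mathbb R^d$, where $\omega$ is a minibatch. We minimize $F=\frac1n\sum_i f_i$. Unequal client weights can be absorbed into the losses.

**Placement and schedule.** A uniformly random bijection places the clients on $n$ nodes. From now on, $f_v$ is the loss at node $v$. A *schedule* is any random sequence of nodes $z_0,\dots,z_{T-1}$ that is independent of the placement. Starting from a fixed $w_0$, we run
$$w_{t+1}=w_t-\eta\nabla f_{z_t}(w_t,\omega_t),\tag{1}$$
with a fresh independent $\omega_t$ at each step. The output $\hat w$ is a uniformly chosen iterate among $w_0,\dots,w_{T-1}$. This is the basic random-walk update of [1]. Clients keep no state, and only the model is transmitted.

**Measuring a schedule.** For $0\le t\le t'\le T$, the expected excess number of visits to $v$ is
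$$u_{t,t'}(v)=\sum_{s=t}^{t'-1}\Big(\Pr(z_s=v\mid z_0,\dots,z_t)-\frac1n\Big).$$
Let $G$ be the smallest number, at least $1$, that bounds every $|u_{t,t'}(v)|$ almost surely. Let $N$ be the smallest power of two with $N\ge T$, and set
$$\rho_k^2=\frac1k\max_{t'-t\le k}\mathbb E\|u_{t,t'}\|_2^2,\qquad R=\Big(1+\sum_{k=1,2,4,\dots,N}\rho_k\Big)^2 .$$

**Random walks.** We consider irreducible transition matrices $P$ with uniform stationary distribution. The mixing time is taken at total variation distance $1/4$, and $t_{\rm hit}$ is the largest expected hitting time. We call $P$ *lazy symmetric* if it is symmetric with non-negative eigenvalues. The lazy Metropolis–Hastings walk with a uniform target is an example on any connected graph. For such walks, define
$$\hat p_j=\max_vP^j(v,v)-\frac1n,\qquad \bar p_j=\frac{\operatorname{tr}P^j-1}{n},\qquad \bar G=\sum_{j<T}\bar p_j .$$
As $T$ grows, $\bar G$ tends to $\frac1n\sum_{i\ge2}(1-\lambda_i)^{-1}$. This is the *average* relaxation time, whereas the spectral gap gives the largest one.

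## 4 Convergence without Mixing

Throughout, $C$ and $c$ denote positive absolute constants. Proofs are in Appendix A.

### 4.1 Convergence analysis

We first relate $G$ and $R$ to familiar quantities.

**Lemma 4.1.**

*(a) Every schedule has $R\le CG\log^2 n$.*

*(b) Every walk has $G\le\max\{1,t_{\rm hit}/n\}$ and $G+R\le Ct_{\rm mix}$.*

*(c) A lazy symmetric walk has $G\le1+\sum_{j<T}\hat p_j$ and $\rho_k^2\le\frac1k\sum_{j<2k}(j+1)\hat p_j$. If $z_0$ is uniform, then $R\le C\bar G\log(2T)$.*

We make two assumptions on the losses.

**Assumption 1** (Smooth convex losses). *Each $f_i(\cdot,\omega)$ is convex and $L$-smooth. The function $F$ has a minimizer $w^*$ with $\|w_0-w^*\|\le D$.*

**Assumption 2** (Variance at the optimum).
$$\frac1n\sum_i\|\nabla f_i(w^*)\|^2\le\sigma_g^2,\qquad \frac1n\sum_i\mathbb E\|\nabla f_i(w^*,\omega)-\nabla f_i(w^*)\|^2\le\sigma_l^2 .$$

**Theorem 4.1.** *Under Assumptions 1 and 2, for every schedule, every $T$, and every $\eta>0$ with $\theta:=\eta L\min\{\sqrt{GT},\,nG\}\le\frac14$,*
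$$\mathbb E F(\hat w)-F(w^*)\le C\Big(\frac{D^2}{\eta T}+\eta\sigma_l^2+\eta\,(R+\theta G)\,\sigma_g^2\Big).\tag{2}$$

This is the usual bound for independent sampling, with the heterogeneity multiplied by $R+\theta G$. The expectation includes the placement. By Markov's inequality, 90% of placements satisfy ten times the bound. Fixed preconditioners are covered by a change of variables.

The proof has two parts. First, we exchange two clients and bound the effect of their gradients at the optimum through the *imbalance* between their visit counts. This shows that the excess loss on visited clients represents the global excess loss. Second, we use this fact to bound the movement of the iterate on every time scale, which in turn controls the gradient bias.

Local steps, as proposed in [1], are simply another schedule.

**Corollary 4.1.** *Let $G$ and $R$ refer to a schedule of $T$ hops, and let each visited client take $K$ steps. For a suitable constant $\eta$, a random one of the $KT$ iterates satisfies*
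$$\mathbb E F(\hat w)-F(w^*)\le C\Big(LD^2\sqrt{\frac GT}+\sigma_gD\sqrt{\frac{G+R}{T}}+\frac{\sigma_lD}{\sqrt{KT}}\Big).$$

Thus local steps reduce minibatch noise at the full rate and leave no error floor.

### 4.2 Lower bounds

**Theorem 4.2.** *Let $P$ be lazy symmetric, $z_0$ uniform and $T\ge2$. The losses below are quadratic and satisfy Assumptions 1 and 2 with $\sigma_l=0$.*

*(a) For every $\eta\ge1/(2LT)$, there are losses on which (1) has expected error at least $c\big(D^2/(\eta T)+\eta\bar G\sigma_g^2\big)$.*

*(b) Suppose also that $P$ is vertex-transitive, $n$ is even, $T\le n\bar G/900$ and $\sigma_g\le LD$. Consider any method that observes the path and the complete losses of the visited clients. There are losses on which its expected error is at least $c\,\sigma_gD\sqrt{\bar G/T}$.*

For vertex-transitive walks, $G+R\le C\bar G\log(2T)$. So (2) is tight up to that logarithm.

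For the non-convex case, let $\Sigma=(I+P)(I-P)^+$, where $+$ denotes the pseudoinverse, and let
$$\tau_*=\frac{\operatorname{tr}\Sigma^2}{n\max_v\Sigma_{vv}}.$$

**Theorem 4.3.** *For every $n$, there are $C$-smooth losses on $\mathbb R^{n+1}$, with $\|\nabla f_i-\nabla F\|\le C$ and $F(0)-\inf F\le Cn$, that have the following property. For every lazy symmetric walk and every placement, (1) with exact gradients and $w_0=0$ satisfies*
$$\liminf_{\eta\to0}\ \inf_{T\ge\eta^{-3/2}}\frac{\mathbb E\|\nabla F(\hat w)\|^2}{\eta}\ge\frac{\tau_*}{\pi}.$$

With independent sampling, this ratio is $O(1)$ once $T\ge n/\eta^2$. On a ring, $\tau_*$ has order $n^2$, the full mixing time. In the construction, SGD escapes a saddle point in a direction distributed as the Gaussian field with covariance $\Sigma$. That direction then determines the gradient noise, which becomes aligned with the slow modes of the walk.

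## 5 Evaluation on Specific Graphs

Table 1 evaluates the bounds, with constants that may depend on the torus dimension or the expansion. The lattices and the expander use the lazy simple walk. The two-community walk switches between two halves with probability $1/n$ and lands uniformly within a half.

Table 1: Order of the mixing time, and upper bounds on the orders of $G$ and $R$.

| Schedule | $t_{\rm mix}$ | $G$ | $R$ |
|---|---|---|---|
| Bounded-degree expander | $\log n$ | $1$ | $1$ |
| Torus of dimension $r\ge3$ | $n^{2/r}$ | $1$ | $1$ |
| Two communities | $n$ | $1$ | $1$ |
| Torus of dimension $2$ | $n$ | $\log n$ | $\log^2n$ |
| Ring | $n^2$ | $\min\{\sqrt T,n\}$ | $\min\{\sqrt T,n\}$ |
| Fixed cycle (shuffle-once) | $\infty$ | $1$ | $\log^2n$ |

**Comparison against centralized FL.** In the first three rows, the walk attains the centralized $1/\sqrt T$ rate with no dependence on $n$. For shuffle-once with exact gradients, the error is $O\big((LD^2+\sigma_gD\log n)/\sqrt T\big)$ for every $T$.

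**Impact of the communication graph.** On the ring, the rate is $T^{-1/4}$ until $T\approx n^2$ and $\sqrt{n/T}$ afterwards. Theorem 4.2(a) matches both. The ring is slow because the walk returns often. The three-dimensional torus also mixes slowly, but it loses only a constant.

## 6 Conclusion

For smooth convex losses and randomly placed clients, the price of replacing a server by a random walk is set by return probabilities. This holds however many times the clients are revisited. It fails for non-convex losses, because the model can learn the placement.

Our upper bound does not cover the data-dependent preconditioner of Adam. We also do not claim that the $LD^2$ term is optimal, and logarithmic gaps remain for the two-dimensional torus and the fixed cycle.

# Appendix

## A Proofs

### A.1 Proof of Lemma 4.1 and Table 1

For a window of length at most $k$, we have $\|u\|_\infty\le G$, $\|u\|_1\le2k$ and $\|u\|_2\le k$. Hence
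$$\|u\|_2^2\le\min\{k^2,\,2Gk,\,nG^2\}.\tag{3}$$
In $\sum_k\rho_k$, the scales $k\le G$ and $k\ge nG$ give geometric sums of size $O(\sqrt G)$. The other $O(\log n)$ scales contribute at most $\sqrt{2G}$ each. This proves (a).

For (b), let $H(x)$ be the expected hitting time of $v$ from $x$. The mean return time is $n$, so $(I-P)H=\mathbf 1-n\mathbf 1_v$. Therefore
$$\sum_{j<k}\big(P^j(x,v)-1/n\big)=\big(P^kH(x)-H(x)\big)/n,$$
which gives the first claim. The total variation distance after $j$ steps is at most $2^{-\lfloor j/t_{\rm mix}\rfloor}$. Thus $\|u\|_1\le4t_{\rm mix}$ and $\rho_k\le\min\{\sqrt k,4t_{\rm mix}/\sqrt k\}$, which gives the second.

For (c), the matrix $P^j-\mathbf 1\mathbf 1^\top/n$ is positive semidefinite, so its entries are at most $\hat p_j$ in absolute value. Also,
$$\|u_{t,t+k}\|_2^2=\sum_{i,j<k}\big(P^{i+j}(z_t,z_t)-1/n\big).$$
These facts give the first two bounds. With a uniform start, $\bar p$ can replace $\hat p$ in the bound on $\rho_k$. Since $\bar p_j$ is non-increasing, summing over dyadic $k$ gives $\sum_k\rho_k^2\le4\sum_{j<4T}\bar p_j\le16\bar G$. Cauchy–Schwarz and $\bar G\ge\frac12$ finish the proof. ∎

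On the $r$-dimensional torus of side $m$, the eigenvalues satisfy $1-\lambda_\kappa\asymp\|\kappa\|^2/m^2$ for integer vectors $\kappa\in(-m/2,m/2]^r$. With constants depending on $r$, this gives $\hat p_j\le C(j+1)^{-r/2}e^{-cj/m^2}$. On the ring, it also gives $\bar G\asymp\min\{\sqrt T,n\}$ and $\tau_*\asymp n^2$. An expander has $\hat p_j\le\lambda_2^j$. The two-community walk has $\hat p_j=(1-2/n)^j/n$ for $j\ge1$. Substituting into (c) gives the first five rows of Table 1. The cycle has $G=1$, and (a) applies.

### A.2 Preliminaries for Theorem 4.1

Translate so that $w^*=0$, and define
$$\xi_v=\nabla f_v(0),\qquad h_v(w)=f_v(w)-f_v(0)-\langle\xi_v,w\rangle\ge0 .$$
Then $\sum_v\xi_v=0$ and $\bar h:=\frac1n\sum_vh_v=F-F(0)$. A non-negative $L$-smooth function $h$ satisfies $\|\nabla h\|^2\le2Lh$, and hence
$$h(x)\le2h(y)+L\|x-y\|^2.\tag{4}$$

Let $\mathcal F_t$ be generated by the placement, $z_0,\dots,z_t$ and $\omega_0,\dots,\omega_{t-1}$. Write the stochastic gradient as $\xi_{z_t}+\nu_t+q_t$, where
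$$\nu_t=\nabla f_{z_t}(0,\omega_t)-\xi_{z_t},\qquad q_t=\nabla f_{z_t}(w_t,\omega_t)-\nabla f_{z_t}(0,\omega_t).$$
We have $\mathbb E[\nu_t\mid\mathcal F_t]=0$, $\mathbb E\|\nu_t\|^2\le\sigma_l^2$ and $\mathbb E[\|q_t\|^2\mid\mathcal F_t]\le2Lh_{z_t}(w_t)$.

Put $\sigma^2=\sigma_g^2+\sigma_l^2$. Expand the square in (1), and use convexity and $\eta L\le\frac14$. For any square-integrable, $\mathcal F_s$-measurable $x$, this gives
$$\mathbb E\big[\|w_{s+1}-x\|^2+\eta h_{z_s}(w_s)\big]\le\mathbb E\big[\|w_s-x\|^2+2\eta h_{z_s}(x)+2\eta\langle\xi_{z_s},x-w_s\rangle\big]+2\eta^2\sigma^2.\tag{5}$$

For distinct nodes, $\mathbb E\langle\xi_a,\xi_b\rangle=-\mathbb E\|\xi_a\|^2/(n-1)$. So if $u\in\mathbb R^n$ has sum zero and depends only on the schedule, then
$$\mathbb E\Big\|\sum_vu(v)\xi_v\Big\|^2\le2\sigma_g^2\,\mathbb E\|u\|_2^2.\tag{6}$$
Finally, let $\ell(v)$ count the visits to $v$ in a window $[t,t')$ of length $k$. Then
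$$\mathbb E\sum_v\Big(\ell(v)-\frac kn\Big)^2=\sum_{s,s'}\Big(\Pr(z_s=z_{s'})-\frac1n\Big)\le2\sum_s\mathbb E\,u_{s,t'}(z_s)\le2Gk.\tag{7}$$

### A.3 Visited clients represent all clients

With all time indices restricted to $[0,T)$, define
$$A=\sum_t\mathbb Eh_{z_t}(w_t),\qquad \mathcal E=\sum_t\mathbb E\bar h(w_t),\qquad H_k=\frac1k\sum_t\sum_{t\le s<t+k}\mathbb Eh_{z_s}(w_t).$$
The error in Theorem 4.1 is $\mathcal E/T$.

**Lemma A.1.** *Let $W=A+\theta\eta(\sigma_l^2+G\sigma_g^2)T$. Then $\mathcal E\le CW$, and $H_k\le CW$ for every $k\ge1$.*

**Case 1: $T\ge3n^2G$.** Let $B=\lceil2nG\rceil$, so that $2B\le T$ and $\eta LB\le3\theta$. By (6) and (7),
$$\mathbb E\|w_{t+j}-w_t\|^2\le3\eta^2j\Big(4G\sigma_g^2+\sigma_l^2+2L\sum_{s=t}^{t+j-1}\mathbb Eh_{z_s}(w_s)\Big).$$
Thus $V=\max_{j\le B}\sum_{t\le T-j}\mathbb E\|w_{t+j}-w_t\|^2$ satisfies $LV\le CW$. By (4), $H_k\le2A+LV$ for $k\le B$.

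Given $\mathcal F_t$ with $t\le T-B$, every node receives at least $B/n-G\ge B/(2n)$ expected visits in $[t,t+B)$. Hence $\sum_{t\le T-B}\mathbb E\bar h(w_t)\le2H_B$. Comparing each remaining $w_t$ with $w_{t-B}$ through (4) gives $\mathcal E\le6H_B+LV$.

For $k>B$, every node receives at most $k/n+G\le2k/n$ expected visits in a window of length $k$. So $H_k\le2\mathcal E$.

**Case 2: $T<3n^2G$.** Let $M=T/n+G$. Given any $\mathcal F_t$, this bounds the expected number of visits to any node in $[t,T)$. Since $G\le T$, we have
$$\eta LM\le5\theta,\qquad \eta^2L^2GT\le3\theta^2.\tag{8}$$

*Step 1: exchanging two clients.* Let $w^{ab}$ be the run in which the clients at nodes $a$ and $b$ are exchanged, with the same schedule and the same $\omega_t$. The exchange preserves the law of the placement. So for every non-negative function $\chi$ of the schedule,
$$\mathbb E[\chi\,h_a(w_t)]=\mathbb E[\chi\,h_b(w_t^{ab})]\le\mathbb E\big[\chi\,(2h_b(w_t)+L\|w_t-w_t^{ab}\|^2)\big].$$
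Take $\chi=\mathbf 1\{z_t=b\}$, sum over $b$ and average over $a$. Then take $\chi=\mathbf 1\{z_s=a\}$, sum over $a$ and average over $b$. We obtain
$$\mathcal E\le2A+LQ,\qquad H_k\le2\mathcal E+LQ,$$
where
$$Q=\frac1n\sum_{a\ne b}\sum_s\mathbb E\Big[\mathbf 1\{z_s=a\}\max_{t\le s}\|w_t-w_t^{ab}\|^2\Big].$$
It remains to show that $LQ\le CW$.

*Step 2: removing the predictable imbalance.* Fix $a\ne b$, and use primes for the exchanged run. Set
$$\Delta_t=w_t-w'_t,\qquad \zeta=\xi_a-\xi_b,\qquad \psi_t=\mathbf 1\{z_t=a\}-\mathbf 1\{z_t=b\}.$$
Split $q_t-q'_t$ into $d_t=(1-|\psi_t|)(q_t-q'_t)$ and $r_t=|\psi_t|(q_t-q'_t)$. When $\psi_t=0$, both runs use the same sampled loss. In that case $\nu_t=\nu'_t$, and co-coercivity of smooth convex gradients gives $\langle d_t,\Delta_t\rangle\ge\|d_t\|^2/L$.

Let $U_t=u_{t,T}(a)-u_{t,T}(b)$. The variables $m_t=\psi_t+U_{t+1}-U_t$ are the increments of the martingale $\mathbb E[\sum_s\psi_s\mid\mathcal F_t]$, which starts at $U_0$. Define
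$$y_t=\Delta_t-\eta U_t\zeta,\qquad \tilde y_t=y_t-\eta d_t,\qquad e_t=m_t\zeta+\nu_t-\nu'_t .$$
Then $y_{t+1}=\tilde y_t-\eta r_t-\eta e_t$, and
$$\|\tilde y_t\|^2\le\|y_t\|^2-\frac\eta L\|d_t\|^2+2\eta^2|U_t|\,\|\zeta\|\,\|d_t\|\le\|y_t\|^2+\eta^3LU_t^2\|\zeta\|^2,$$
$$\|y_{t+1}\|^2\le\|\tilde y_t\|^2+2\eta\|\tilde y_t\|\|r_t\|-2\eta\langle\tilde y_t,e_t\rangle+2\eta^2(\|r_t\|^2+\|e_t\|^2).$$

The terms $\langle\tilde y_t,e_t\rangle$ are martingale differences. Indeed, $m_t$ has mean zero given $\mathcal F_t$ and $\omega_t$. Also, $\nu_t-\nu'_t$ vanishes unless $\psi_t\ne0$, and then $\tilde y_t=y_t$ is $\mathcal F_t$-measurable.

Let $Y$ be the maximum of all $\|y_t\|$ and $\|\tilde y_t\|$. Davis's inequality [22] states that real martingale differences $\delta_t$ satisfy $\mathbb E\max_s|\sum_{t\le s}\delta_t|\le C\,\mathbb E(\sum_t\delta_t^2)^{1/2}$. For our differences, the right side is at most $C\,\mathbb E[Y(\sum_t\|e_t\|^2)^{1/2}]$. Sum the two displayed inequalities over time, and absorb the terms linear in $Y$ by Young's inequality. This yields
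$$\mathbb EY^2\le C\eta^2\,\mathbb E\Big[\|\zeta\|^2\Big(U_0^2+\sum_tm_t^2+\eta L\sum_tU_t^2\Big)+\sum_t\|\nu_t-\nu'_t\|^2+\Big(\sum_t\|r_t\|\Big)^2\Big].\tag{9}$$

*Step 3: summing over pairs.* We apply $\frac1n\sum_{a\ne b}$ to (9). The vector $\zeta$ is independent of the schedule, and $\mathbb E\|\zeta\|^2\le4\sigma_g^2$. We also use $\frac1n\sum_{a\ne b}|\psi_t|\le2$, and $\frac1n\sum_{a,b}(x_a-x_b)^2=2\|x\|_2^2$ for $x$ with sum zero.

- We have $\mathbb E[U_0^2+\sum_tm_t^2]=\mathbb E(\sum_t\psi_t)^2$. By (7), its sum over pairs is at most $4GT$.
- By (3), the sum of $U_t^2$ over pairs is at most $2\min\{2GT,nG^2\}\le6G^2T/M$.
- The minibatch term sums to at most $8\sigma_l^2T$.

For the last term, let $N_t$ count the visits to $\{a,b\}$ in $(t,T)$. Its values at different visit times are distinct, and $\sum_{i\ge0}(M+i^2/M)^{-1}\le3$. Cauchy–Schwarz gives
$$\Big(\sum_t|\psi_t|\|q_t\|\Big)^2\le3\sum_t|\psi_t|\|q_t\|^2\,(M+N_t^2/M).$$
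Counting ordered pairs of future visits shows that $\mathbb E[N_t^2\mid\mathcal F_t,\omega_t]\le2(2M)^2$. The expectation of the display is therefore at most $54ML\sum_t\mathbb E[|\psi_t|h_{z_t}(w_t)]$. The primed run has the same law. So the last term in (9) sums to at most $CMLA$. Altogether,
$$\frac Mn\sum_{a\ne b}\mathbb EY^2\le C\eta^2\big(M(\sigma_l^2+G\sigma_g^2)T+\eta LG^2T^2\sigma_g^2+M^2LA\big).\tag{10}$$

*Step 4: bounding $Q$.* The process $S_s=\max_{t\le s}\|y_t\|^2$ is adapted and non-decreasing. With $S_{-1}=0$,
$$\mathbb E\sum_s\mathbf 1\{z_s=a\}S_s=\mathbb E\sum_t(S_t-S_{t-1})\sum_{s\ge t}\mathbf 1\{z_s=a\}\le M\,\mathbb EY^2 .$$
Since $\|\Delta_t\|^2\le2\|y_t\|^2+8\eta^2G^2\|\zeta\|^2$, it follows that
$$Q\le\frac{2M}n\sum_{a\ne b}\mathbb EY^2+32\eta^2G^2\sigma_g^2T.$$
Now (8), (10) and $G\le M$ give $LQ\le CW$. ∎

### A.4 Proof of Theorem 4.1

Extend the iterates by $w_t=0$ for $t<0$ and $w_t=w_T$ for $t>T$. Draw $\kappa$ uniformly from $\{1,\dots,N\}$, independently of everything else. For $k=1,2,4,\dots,2N$, split $[-\kappa,2N-\kappa)$ into consecutive blocks $[t,t+k)$. These cover $[0,T)$. Define
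$$J_k=\mathbb E\sum_{\rm blocks}\|w_{t+k}-w_t\|^2,\qquad X_k=\mathbb E\sum_{\rm blocks}\ \sum_{s\in[t,t+k)\cap[0,T)}\langle\xi_{z_s},w_t-w_s\rangle .$$

Sum (5) over each block with $x=w_t$. The one block with $t<0\le t+k$ has $x=0$ and contributes an initial distance of at most $D^2$. For $k\le N$, each $t\in[0,T)$ starts a block with probability $1/k$. Therefore
$$J_k\le D^2+2\eta H_k+2\eta X_k+2\eta^2\sigma^2T\qquad(k\le N).\tag{11}$$
For $k=2N$ there is a single block, with $x=0$, so
$$\eta A\le D^2+2\eta X_{2N}+2\eta^2\sigma^2T.\tag{12}$$

We have $X_1=0$. Splitting each block of length $2k$ in half gives
$$X_{2k}-X_k=\mathbb E\sum_{[t,t+2k)}\Big\langle\sum_{s\in[t+k,t+2k)\cap[0,T)}\xi_{z_s},\ w_t-w_{t+k}\Big\rangle .$$
A term vanishes unless $0\le t+k<T$, and the expected number of such midpoints is at most $T/k$. Condition on $\kappa$ and $\mathcal F_{t+k}$. Since $\sum_v\xi_v=0$, the inner sum can be replaced by $\sum_vu(v)\xi_v$, where $u$ belongs to a window of length at most $k$. By (6), this vector has second moment at most $2\sigma_g^2k\rho_k^2$. Cauchy–Schwarz gives
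$$X_{2k}-X_k\le\sigma_g\rho_k\sqrt{2TJ_k}.\tag{13}$$

Let $J=\max_{k\le N}J_k$, $X=\max_kX_k\ge0$, and
$$Z=D^2+\eta^2T\big(\sigma_l^2+(R+\theta G)\sigma_g^2\big).$$
Summing (13) gives $\eta X\le\sqrt{2ZJ}$. By (12) and Lemma A.1, both $\eta\mathcal E$ and $\eta H_k$ are at most $C(Z+\eta X)$. Then (11) gives $J\le C(Z+\sqrt{ZJ})$. Since $J$ is finite, $J\le CZ$. Hence $\eta\mathcal E\le CZ$, which is (2). ∎

### A.5 The case of multiple local updates

Use primes for the schedule of $KT$ steps. The vector $u'$ of a window is $K$ times the vector $u$ of the hops that it meets, minus two boundary corrections. Each correction has Euclidean norm at most $K$. Thus $G'\le3KG$.

For $k<K$, we have $\rho'_k\le\sqrt k$. For $k\ge K$, a window meets at most $\min\{3k/K,T\}$ hops. Let $j$ be the smallest power of two that is at least this number. Then $\rho'_k\le2K/\sqrt k+\sqrt{6K}\rho_j$. Each $j$ arises from at most four dyadic $k$, so $R'\le CKR$.

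Corollary 4.1 follows from Theorem 4.1 with
$$\eta=\min\Big\{\frac1{7LK\sqrt{GT}},\ \frac{D}{\sqrt{KT(\sigma_l^2+K(G+R)\sigma_g^2)}}\Big\}.\qquad∎$$

### A.6 Proof of Theorem 4.2

**(a)** Let $\mu=1/(2\eta T)\le L$. Take $f_i(x,y)=\frac\mu2(x^2+y^2)+\xi_iy$, where the $\xi_i$ have mean zero and mean square $\sigma_g^2$. Start at $(D,0)$. For $t\le T$, we have $(1-\eta\mu)^t\ge\frac12$, so $x_t\ge D/2$. Also,
$$y_t=-\eta\sum_{s<t}(1-\eta\mu)^{t-1-s}\xi_{z_s},\qquad \mathbb E[\xi_{z_s}\xi_{z_{s'}}]=\frac n{n-1}\sigma_g^2\,\bar p_{|s-s'|}.$$
The sequence $\bar p_j$ is non-negative and non-increasing. Hence
$$\mathbb Ey_t^2\ge\frac{\eta^2\sigma_g^2}4\sum_{j<t}(t-j)\bar p_j\ge\frac{\eta^2\sigma_g^2t^2\bar G}{8T}.$$
Averaging $\frac\mu2(x_t^2+\mathbb Ey_t^2)$ over $t<T$ proves the claim.

**(b)** For each node visited before time $T$, count its visits in the $T$ steps beginning with its first visit. These counts sum to at most $2T$. By transitivity, each has conditional mean at least $\bar G$. So the expected number of visited nodes is at most $2T/\bar G$. With probability at least $\frac34$, that number is at most
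$$r=\lceil8T/\bar G\rceil\le9T/\bar G\le n/100.$$

Let $m=\lceil n/(100\sqrt r)\rceil\le n/(50\sqrt r)$. Consider two families in which $n/2\pm m$ clients have $b_i=\sigma_g$ and the rest have $b_i=-\sigma_g$. Set $f_i(w)=\frac\mu2w^2-b_iw$ with $\mu=2m\sigma_g/(nD)\le L$. The minimizers are $\pm D$. An output of the wrong sign has error at least $\mu D^2/2\ge\sigma_gD/(100\sqrt r)$.

Given the path, the observed $b_i$ are drawn without replacement. During the first $r$ draws, the conditional probabilities of a positive value lie in $[0.48,0.52]$. They differ between the families by at most $0.041/\sqrt r$. The chain rule bounds the relative entropy by $0.007$, and Pinsker's inequality bounds the total variation distance by $0.06$. Under one of the families, the sign is therefore wrong with probability at least $\frac34\cdot0.47>\frac13$. ∎

### A.7 Proof of Theorem 4.3

**Construction.** Fix bounded smooth functions $\chi,S,V$ on $\mathbb R$, with bounded first and second derivatives, such that:

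- $\chi(x)=x$ on $[-2,2]$;
- $S$ is odd, $0\le S'\le1$, $S=0$ on $[0,4]$, and $S=1$ on $[6,\infty)$;
- $V$ is even, non-increasing on $[0,\infty)$, and $V(y)=-y^2/2$ on $[-10,10]$.

Let $b_i$ be the $i$-th unit vector of $\mathbb R^n$ minus $\mathbf 1/n$. Applying $S$ coordinatewise, set
$$f_i(x,y)=\frac{x^2}2+\sum_jV(y_j)+\chi(x)\langle b_i,S(y)\rangle-\langle b_i,y\rangle .$$
Then $F=x^2/2+\sum_jV(y_j)$, and the stated regularity bounds hold. Fix a placement and identify each client with its node. Below, $\eta\to0$ with $n$ and $P$ fixed.

For $\eta\le1$, induction gives $|x_t|\le2$ and
$$x_{t+1}=(1-\eta)x_t-\eta\langle b_{z_t},S(y_t)\rangle.\tag{14}$$
A coordinate of $y$ in $[4,10]$ increases by at least $\eta$ per step. Above $10$, it decreases by at most $\eta$ per step. The negative side is symmetric. So, within $\lceil2/\eta\rceil$ steps of a coordinate leaving $(-4,4)$, its value of $S$ is permanently $\pm1$. Until it leaves, it equals the corresponding coordinate of
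$$\sqrt\eta\,(1+\eta)^tZ_t,\qquad Z_t=\sqrt\eta\sum_{s<t}(1+\eta)^{-s-1}b_{z_s}.$$

**The escape direction.** Solve $\phi(v)-(P\phi)(v)=b_v$. Then
$$b_{z_s}=\phi(z_s)-\phi(z_{s+1})+\delta_s,\qquad \delta_s=\phi(z_{s+1})-(P\phi)(z_s).$$
The $\delta_s$ are bounded martingale differences with stationary covariance $\Sigma/n$. For monotone weights $c_s\in[0,\sqrt\eta]$, summation by parts gives
$$\sum_sc_sb_{z_s}=\sum_sc_s\delta_s+O(\sqrt\eta).\tag{15}$$
If $\sum_sc_s^2\to\frac12$, geometric mixing shows that the summed conditional covariances converge in $L^2$ to $\Sigma/(2n)$, from every start. The increments are $O(\sqrt\eta)$. Under these two conditions, the martingale central limit theorem [23, Corollary 3.1] gives the limit $\mathcal N(0,\Sigma/(2n))$.

Apply this at $t_1=\lfloor\frac1{4\eta}\log\frac1\eta\rfloor$. By (15) and Doob's inequality, $\max_t\|Z_t\|$ is bounded in probability, and $\max_{t\ge t_1}\|Z_t-Z_{t_1}\|\to0$ in probability. Every $\Sigma_{vv}$ is positive. So the following hold with probability tending to one:

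- no coordinate leaves $(-4,4)$ before $t_1$, since $\sqrt\eta(1+\eta)^{t_1}\le\eta^{1/4}$;
- after $t_1$, each coordinate of $Z_t$ keeps its sign and has absolute value at least $\sqrt\eta$.

On this event, by time $t_2=\lceil\frac3\eta\log\frac1\eta\rceil$ all coordinates of $y$ have absolute value at least $6$, and $S(y_t)$ is frozen at $\varepsilon=\operatorname{sign}Z_{t_1}$. The law of $\varepsilon$ converges to that of the sign of a $\mathcal N(0,\Sigma)$ vector.

**The resulting noise.** Condition on any history up to $t_2$ in which all coordinates are frozen. Equations (14) and (15) give
$$\mathbb E[x_t^2\mid\mathcal F_{t_2}]/\eta\to\varepsilon^\top\Sigma\varepsilon/(2n),$$
uniformly over such histories and over $t\ge2t_2$.

Let $\Gamma$ be the correlation matrix of $\Sigma$. In the limit, $\mathbb E[\varepsilon_a\varepsilon_b]=\frac2\pi\arcsin\Gamma_{ab}$. The Taylor coefficients of $\arcsin$ are non-negative, so the Schur product theorem shows that the entrywise arcsine of $\Gamma$ dominates $\Gamma$ in the semidefinite order, as in [24]. Therefore
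$$\lim_{\eta\to0}\mathbb E[\varepsilon^\top\Sigma\varepsilon]\ge\frac2\pi\sum_{a,b}\frac{\Sigma_{ab}^2}{\sqrt{\Sigma_{aa}\Sigma_{bb}}}\ge\frac{2n\tau_*}\pi .$$
Finally, $\|\nabla F(w_t)\|^2\ge x_t^2$, and $2t_2/T\to0$ uniformly over $T\ge\eta^{-3/2}$. ∎
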